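# Time Left to Collapse: Independence Number and the Maximal Lifetime of Boltzmann Machines Under Closed-Loop Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully visible Boltzmann machine that is repeatedly refitted by maximum likelihood to $M$ of its own samples, with no external data or regularisation, ends up generating a single configuration. We ask how the expected time to this collapse, maximised over the initial parameters, depends on the graph of interactions. If the graph has independence number $\alpha$ and $M\ge(4\alpha)^{40\alpha}$, we prove that this time is $M\log\alpha+O(M)$, whatever the number $N$ of spins. It is of order $M\log(2\alpha)$ whenever $M\ge(2N)^{16}$, and it is $O(M\log^3(2\alpha))$ for every $M$ and $N$. For large $M$, machines with the same spins and nearly the same number of parameters can thus have maximal lifetimes of order $M\log N$, $M\log\log N$ or $M$.

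***Introduction***—. This paper concerns the time that a statistical model has left once it starts being refitted to its own output. Such a model progressively loses diversity, a phenomenon known as model collapse [1,2]. How long can it last, and how does the answer depend on which of its variables interact?

Jangjoo, Marsili and Roudi [3] formulated this closed-loop learning for exponential families and traced collapse to the martingale property of the sufficient statistics. Two of their observations bear on our question. For $N$ spins sharing one field and $M$ samples per iteration, their simulations indicate a collapse time of order $NM$. In their continuous time description, entropy is lost at a rate proportional to the number of parameters. This second observation does not determine the lifetime, because parameters stop contributing as the model degenerates. One has to control all the partly collapsed models that the process can visit.

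Rates of collapse have been obtained for categorical distributions [4,5], where the dynamics is the Wright–Fisher model of population genetics [6], and for Poisson and Gaussian models [5]. It has also been argued that large samples and high-entropy data make total collapse very slow [7]. To our knowledge, the role of the interaction graph has not been studied.

Here we show that, for large $M$, the longest possible lifetime is set by the size of the largest group of mutually non-interacting spins. Such a group can be made to drift independently, which gives an easy lower bound. Our main result is that no initial condition, on any graph, outlives this construction by more than $O(M)$ iterations on average. We first define the dynamics, then state the result and illustrate it, and then describe its mechanism. Complete proofs are in the appendices.

***Closed-loop learning on a graph***—. Let $G$ be a graph on $N$ vertices and let $s=(\sigma_1,\dots,\sigma_N)$ with $\sigma_i=\pm1$. The Boltzmann machine on $G$ is

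$$
f(s|\boldsymbol\theta)=\frac1{Z(\boldsymbol\theta)}\exp\Big[\sum_i\theta_i\sigma_i+\sum_{ij\in G}\theta_{ij}\sigma_i\sigma_j\Big],\tag{1}
$$

with every field and coupling a free parameter. Let $L$ be the linear span of the constant $1$, the spins $\sigma_i$ and the products $\sigma_i\sigma_j$ for $ij\in G$. Starting from $f_0=f(\cdot|\boldsymbol\theta_0)$, each iteration has two steps.

1. Draw $M\ge2$ independent configurations $s^1,\dots,s^M$ from $f_t$.
2. Take $f_{t+1}$ to be their maximum likelihood (ML) fit in the closure of the family (1).

This is the case $m=u=0$ of Ref. [3]. Taking the closure allows parameters to diverge. We write $\langle\cdot\rangle_t$ for averages under $f_t$, $\mathbb E$ for averages over the process, and $\mathbb E_t$ for averages given its history up to time $t$.

We use two standard facts [8]. First, $f_{t+1}$ is the distribution of maximum entropy that satisfies

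$$
\langle g\rangle_{t+1}=\frac1M\sum_{l=1}^M g(s^l)\qquad\text{for all }g\in L.\tag{2}
$$

In particular $\langle g\rangle_t$ is a martingale [3]. Second, the support $F_t$ of $f_t$ is the zero set of a non-negative function in $L$, and $-\log f_t$ agrees on $F_t$ with a function in $L$. Applying Eq. (2) to these two functions shows that $F_{t+1}\subseteq F_t$ and that the entropy $S_t$ of $f_t$ obeys

$$
\mathbb E_tS_{t+1}=S_t-\mathbb E_t\,{\rm D_{KL}}(f_{t+1}|f_t).\tag{3}
$$

A spin is *frozen* when it is constant on $F_t$. Let $t_{\max}$ be the first time at which all spins are frozen. The *maximal lifetime* is

$$
\mathcal T=\sup_{\boldsymbol\theta_0}\ \mathbb E\,t_{\max}.\tag{4}
$$

***The maximal lifetime***—. Let $\alpha$ be the independence number of $G$, the largest size of a set of vertices containing no edge. Let $\kappa\ge\alpha$ be the least number of cliques that cover the vertices. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

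**Theorem.** *For every graph $G$,*

$$
\big|\mathcal T-M\log\alpha\big|\le CM\qquad\text{if }M\ge(4\alpha)^{40\alpha},\tag{5}
$$

$$
\mathcal T\le CM\log(2\alpha)\qquad\text{if }M\ge(2N)^{16}.\tag{6}
$$

*For every $M\ge2$,*

$$
(M-1)\log(1+\alpha)\ \le\ \mathcal T\ \le\ \min\big\{CM\log^3(2\alpha),\ M\log\kappa+CM\big\}.\tag{7}
$$

Equation (7) is proved in Appendices A and B, and Eqs. (5) and (6) in Appendix C. Neither the estimate in Eq. (5) nor its condition involves $N$. We have not optimised the exponents.

As an illustration, take $N$ large and even, and consider three machines that each have about $N^2/4$ couplings.

*i) Two equal groups, with all couplings between the groups and none within.* Here $\alpha=\kappa=N/2$, so $\mathcal T=M\log N+O(M)$ for $M\ge\log N$. A machine with no couplings obeys the same formula.

*ii) Two equal groups, with all couplings within the groups and none between.* Here $\alpha=2$, so $\mathcal T$ is of order $M$ for every $M\ge2$.

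*iii) Each pair coupled independently with probability $1/2$.* With high probability, the largest independent set and the largest clique both have size $(2+o(1))\log_2N$ [9]. Hence $\mathcal T$ is of order $M\log\log N$ for $M\ge(2N)^{16}$, and

$$
\mathcal T=M\log\log N+O(M)\qquad\text{for }M\ge N^{C\log\log N}.
$$

The last example cannot be understood by cutting the machine into fully connected pieces. At least of order $N/\log N$ cliques are needed to cover the graph, which would suggest a lifetime $M\log N$.

The theorem extends to all hierarchical log-linear models on finite alphabets, with interactions of any order (see Appendix D). Consider, for instance, sequences of $N$ tokens described by a separate $k$-gram table at each position. Two positions interact when their distance is less than $k$, so $\alpha=\kappa=\lceil N/k\rceil$. For $M\ge\log(2N)$, the maximal lifetime is $M\log\lceil N/k\rceil+O(M)$, uniformly over vocabularies of at least two tokens.

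***Why the independence number appears***—. The following picture is heuristic, but it guides the proof. A model with entropy $S$ has roughly $S$ free spins. By Turán's theorem [10], these carry at least of order $S+S^2/\alpha$ fields and couplings. Refitting each of them dissipates an entropy of order $1/M$ per iteration. In the time $\tau=t/M$, the slowest possible decay should therefore resemble

$$
\frac{dS}{d\tau}\approx-S-\frac{S^2}{\alpha}.
$$

The quadratic term brings any initial entropy down to $\alpha$ in a time of order one. The linear term removes the rest in a time of order $\log\alpha$.

The proof must overcome two difficulties. First, when $N$ is large compared with $M$, the fit is far from the regime of classical statistics. We handle this by showing that approximate integer relations among coupled spins soon become exact. Combined with Ramsey's theorem, this leaves at most $(4\alpha)^{2\alpha}$ relevant spins after $O(M)$ iterations on average.

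Second, the entropy balance only gives the lifetime up to a constant factor. For the sharp coefficient, we select $O(\alpha)$ spins that distinguish the typical configurations and wait until they freeze. Configurations that were rare at the time of selection could meanwhile have become common. The martingale property, applied to the log-probability at the time of selection, bounds their weight.

***Discussion***—. For large samples, the maximal lifetime of a Boltzmann machine depends on its graph only through $\alpha$, up to $O(M)$ iterations. Adding couplings cannot increase $\alpha$, so to this accuracy it cannot prolong the maximal lifetime. Nor does a large initial entropy guarantee a long life, since the upper bounds in Eq. (7) hold for every initial condition. Sharing parameters has a different effect: the time $NM$ observed in Ref. [3] for a single shared field far exceeds what is possible when each spin has its own field.

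From a prescribed start, such as $\boldsymbol\theta_0=0$, the theorem gives only an upper bound on the mean collapse time. For general graphs and sample sizes outside the ranges of Eqs. (5) and (6), a gap remains between $\log\alpha$ and $\log^3\alpha$. We do not know whether $\mathcal T\le M\log\alpha+CM$ holds for every $M$. Hidden units, priors and external data are not covered, because they invalidate Eq. (2).

## Appendix A: Extinction and freezing times

The upper bounds below hold for any $f_0$ in the closure of the family. By the strong Markov property, they can be applied from any finite stopping time, to functions and sets of spins chosen on the basis of the past.

**Extinction of an integer statistic.** *If $g\in L$ takes non-negative integer values, then for $t\ge1$*

$$
P\{\langle g\rangle_t>0\}\le\Big(1+\frac{3M}t\Big)\langle g\rangle_0.\tag{A1}
$$

For an indicator this is a familiar Wright–Fisher estimate (see Refs. [5,6]), and we reduce to that case.

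Let $\psi_t(z)$ be the probability that the chain $z\mapsto{\rm Bin}(M,z)/M$ is positive after $t$ steps, and set $\psi_t(z)=1$ for $z>1$. Then $\psi_0(z)=\mathbf 1_{z>0}$. For $t\ge1$ we have $\psi_t(z)=1-\mathbb E(1-z)_+^{a_t}$, where $a_t$ is the number of members of generation $1$ with descendants in generation $t$. Every $\psi_t$ is therefore concave on $[0,\infty)$.

On the non-negative integers, a concave function lies below the line through its values at $0$ and $1$. If $\langle g\rangle_t\le1$, we can thus replace the terms $g(s^l)$ in Eq. (2), one at a time, by Bernoulli variables of the same mean. This gives

$$
\mathbb E_t\,\psi_k(\langle g\rangle_{t+1})\le\psi_{k+1}(\langle g\rangle_t).
$$

The same inequality is trivial if $\langle g\rangle_t>1$. Iterating it bounds the probability in Eq. (A1) by $\psi_t(\langle g\rangle_0)\le\langle g\rangle_0\,\mathbb Ea_t$.

Finally, the mean number of distinct parents of $a\le M$ individuals is

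$$
M\big[1-(1-1/M)^a\big]\le a-\frac1M\binom a2+\frac1{M^2}\binom a3\le a-\frac{a(a-1)}{3M}.
$$

By Jensen's inequality, $y_t=\mathbb Ea_t-1$ satisfies $y_{t+1}\le y_t-y_t^2/(3M)$. Hence $1/y_{t+1}\ge1/y_t+1/(3M)$. Since $y_1<M$, we get $y_t\le3M/t$, which proves Eq. (A1).

**Freezing of a set of spins.** *Let $t_A$ be the first time at which all spins in $A$ are frozen, and let $V=\sum_{i\in A}(1-\langle\sigma_i\rangle_0^2)\le|A|$. Then*

$$
\mathbb E\,t_A\le M\log(1+V)+4M.\tag{A2}
$$

Equation (2) gives

$$
\mathbb E\big(1-\langle\sigma_i\rangle_t^2\big)=(1-1/M)^t\big(1-\langle\sigma_i\rangle_0^2\big).\tag{A3}
$$

At time $t$, the rarer value of $\sigma_i$ has probability at most $(1-\langle\sigma_i\rangle_t^2)/2$. Apply Eq. (A1) to its indicator over $M$ further iterations and sum over $i$. This gives $P\{t_A>t+M\}\le\min\{1,2Ve^{-t/M}\}$. Summing over $t$ proves Eq. (A2).

**The lower bound.** Let $I$ be an independent set of size $\alpha$. Put a field $h$ on the spins outside $I$ and set all other parameters to zero. As $h\to\infty$, those spins equal $+1$ throughout the first sample with probability tending to one. This event is independent of the spins in $I$.

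On this event every edge has a frozen endpoint. At each iteration, the product distribution with the empirical magnetisations then satisfies Eq. (2) and has maximum entropy, so it is the ML fit. The spins of $I$ therefore evolve independently. By Eq. (A3), each is unfrozen at time $t$ with probability at least $\rho^t$, where $\rho=1-1/M$. It follows that

$$
\mathcal T\ge\int_0^\infty\big[1-(1-\rho^t)^\alpha\big]dt=\frac1{\log(1/\rho)}\sum_{i=1}^\alpha\frac1i\ge(M-1)\log(1+\alpha).
$$

## Appendix B: Removing the dependence on $N$

We say that a set $B$ of spins *determines* the model at time $t$ if distinct configurations in $F_t$ differ on $B$. It then does so at all later times, and the model has collapsed once $B$ is frozen.

**Exact relations in a clique.** *Take a clique of $k=2r\ge4$ spins, and let $\Gamma(t)$ be its matrix of second moments $\langle\sigma_i\sigma_j\rangle_t$. With $\ell=\lceil40M\log k/k\rceil$,*

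$$
\mathbb E\,{\rm rank}\,\Gamma(2\ell)\le k/2.\tag{B1}
$$

For a set $I$ of $r$ spins in the clique, let $\Gamma_I$ be the corresponding principal submatrix. By Eq. (2) and the Cauchy–Binet formula, $\det\Gamma_I(t+1)$ is $M^{-r}$ times a sum of $\binom Mr$ squared determinants of sampled vectors. Each has conditional mean $r!\det\Gamma_I(t)$. We recover the classical identity for the generalised variance (cf. Ref. [11]),

$$
\mathbb E_t\det\Gamma_I(t+1)=\det\Gamma_I(t)\prod_{i=0}^{r-1}\Big(1-\frac iM\Big)\le e^{-r(r-1)/2M}\det\Gamma_I(t).
$$

The product is zero when $r>M$.

Let $\epsilon=\max_I[\det\Gamma_I(\ell)]^{1/r}$. There are at most $4^r$ sets $I$, and each has $\det\Gamma_I(0)\le1$. Jensen's inequality and $r-1\ge k/4$ give

$$
\mathbb E\,\epsilon\le4e^{-(r-1)\ell/2M}\le4k^{-5}.
$$

By Minkowski's theorem [12], a positive definite $r\times r$ matrix $Q$ admits a non-zero integer vector $\xi$ with $\xi^TQ\xi\le r(\det Q)^{1/r}$. This holds for $Q=\Gamma_I(\ell)$ even when it is singular, since its entries are rational.

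Choose a set $I$ and such a vector $\xi$, and delete one index in the support of $\xi$. Repeat among the remaining indices as long as at least $r$ are left. This produces $r+1$ linearly independent integer vectors with $\xi^T\Gamma(\ell)\xi\le r\epsilon$.

For each of them, $g=(\sum_i\xi_i\sigma_i)^2$ belongs to $L$ and takes non-negative integer values. If $\langle g\rangle_{2\ell}=0$, then $\xi$ is in the kernel of $\Gamma(2\ell)$. Using Eq. (A1) and $1+3M/\ell\le k/2$, we obtain

$$
\mathbb E\,{\rm rank}\,\Gamma(2\ell)\le r-1+(r+1)\,\frac k2\,r\,\mathbb E\epsilon\le r.
$$

**Reduction of a general graph.** *Let $R_2<R_3<\cdots$ be positive integers such that any $R_j$ vertices of $G$ contain a clique of size $2^j$. For each $j_0\ge2$ there is a stopping time $t_*$ at which fewer than $2R_{j_0}$ spins determine the model, with*

$$
\mathbb E\,t_*\le CM\Big[1+\sum_{j\ge j_0}\frac j{2^j}\Big(1+\log\frac{R_{j+1}}{R_j}\Big)\Big].\tag{B2}
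$$

After the first iteration, group the spins by their $M$ sampled values and retain a maximal independent subset of each group. Every discarded spin $i$ has a retained neighbour $i'$ with $\langle\sigma_i\sigma_{i'}\rangle_1=1$. The retained set $B$ thus determines the model, and $|B|\le\alpha2^M$.

We continue in rounds until $|B|<2R_{j_0}$. A round has level $j$ if it starts with $2R_j\le|B|<2R_{j+1}$. Greedily choose disjoint cliques of size $k=2^j$ that cover at least half of $B$, and wait $2\ell\le2+80Mj2^{-j}$ iterations. In each clique, keep only a subset of spins forming a linear basis for that clique on the current support.

Together with the uncovered spins, these form a determining set $B'\subseteq B$. By Eq. (B1), its conditional mean size is at most $3|B|/4$. Call the round successful if $|B'|\le7|B|/8$. By Markov's inequality, this has conditional probability at least $1/7$.

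There can be at most $C[1+\log(R_{j+1}/R_j)]$ successes at level $j$. There can be at most $CM$ successes in total, because $|B|\le\alpha2^M$ initially and $R_{j_0}>\alpha$. The corresponding mean numbers of rounds are at most seven times these bounds. We use the total count for the term $2$ in the duration of a round, and the count by level for the term $80Mj2^{-j}$. This proves Eq. (B2).

**The upper bounds for every sample size.** By the pigeonhole principle we may take $R_j=2^j\kappa$. With $j_0=2$, fewer than $8\kappa$ spins remain after a mean time at most $CM$. Equation (A2) then gives $\mathcal T\le M\log\kappa+CM$.

The Erdős–Szekeres form of Ramsey's theorem [13] states that any $\binom{k+\alpha-1}{\alpha}$ vertices contain a clique of size $k$ or an independent set of size $\alpha+1$. We may therefore also take

$$
R_j=\binom{2^j+\alpha}{\alpha}\le\min\big\{(1+\alpha)^{2^j},\,(1+2^j)^\alpha\big\}.
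$$

Let $j_1$ be the least integer with $2^{j_1}\ge4\alpha^2$. The terms with $j\ge j_1$ in Eq. (B2) sum to at most $C\alpha\sum_{j\ge j_1}j^22^{-j}\le C$. Those with $j<j_1$ sum to at most $Cj_1^2\log(2\alpha)\le C\log^3(2\alpha)$.

Taking $j_0=2$ and applying Eq. (A2) to the at most $2(1+\alpha)^4$ remaining spins completes the proof of Eq. (7).

Taking instead $j_0=j_1$, and using $1+2^{j_1}\le8\alpha^2$, gives a stopping time $t_*$ and a determining set $B$ with

$$
\mathbb E\,t_*\le CM,\qquad n\equiv|B|\le\min\big\{N,(4\alpha)^{2\alpha}\big\}.\tag{B3}
$$

## Appendix C: Entropy loss and the sharp lifetime

Fix $t_*$ and $B$ as in Eq. (B3), and consider times $t\ge t_*$. Under the condition of either Eq. (5) or Eq. (6), we have $M\ge(2n)^{16}$.

Let $\boldsymbol\phi(s)\in\{\pm1\}^D$ list the spins of $B$ and the products on the edges inside $B$, so that $D\le n^2$. Let $\boldsymbol\varphi$ and $J$ be its mean and covariance under $f_t$. Define $d_t$ as the number of eigenvalues of $J$ that are at least $4D/M$. We write $d=d_t$ when the time is fixed.

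**Entropy loss per iteration.** The following is a one-sided, finite-sample version of the entropy law of Ref. [3]:

$$
\mathbb E_tS_{t+1}\le S_t-\frac{d_t}{8M}.\tag{C1}
$$

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues just counted, with orthonormal eigenvectors $\boldsymbol v_a$. The functions $e_a=\boldsymbol v_a\cdot(\boldsymbol\phi-\boldsymbol\varphi)/\sqrt{\lambda_a}$ belong to $L$, and they are centred and orthonormal under $f_t$. Since $|\boldsymbol\phi-\boldsymbol\varphi|^2\le4D$, the kernel $K(s,s')=\sum_ae_a(s)e_a(s')$ satisfies $|K|\le M$.

Given the new sample, set

$$
h(s)=\frac1{4M}\sum_{l=1}^MK(s^l,s).
$$

The Gibbs variational inequality and $\log x\le x-1$ give

$$
{\rm D_{KL}}(f_{t+1}|f_t)\ge\langle h\rangle_{t+1}+1-\langle e^h\rangle_t.
$$

Since $h\in L$, Eq. (2) expresses $\langle h\rangle_{t+1}$ as a double sum over the sample. Only its diagonal terms have non-zero mean, so $\mathbb E_t\langle h\rangle_{t+1}=d/(4M)$.

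For fixed $s$, the variables $K(s^l,s)$ are independent and centred, with variance $K(s,s)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we find

$$
\mathbb E_t\,e^{h(s)}\le\Big(1+\frac{K(s,s)}{16M^2}\Big)^M\le1+\frac{K(s,s)}{8M}.
$$

Hence $\mathbb E_t\langle e^h\rangle_t\le1+d/(8M)$, and Eq. (3) yields Eq. (C1).

**Counting the typical configurations.** *At each time $t\ge t_*$ there are a set $X\subseteq F_t$ and a set $A$ of at most $2d$ spins such that distinct elements of $X$ differ on $A$, and*

$$
f_t(X^c)\le M^{-1/2},\qquad\log|X|\le\min\big\{d,\ C\alpha^{1/3}d^{2/3}\big\}.\tag{C2}
$$

Let $W$ be the span of $\boldsymbol v_1,\dots,\boldsymbol v_d$ and let $\delta=1/(4D)$. Take $X$ to be the set of $s\in F_t$ for which $\boldsymbol\phi(s)-\boldsymbol\varphi$ is within Euclidean distance $\delta$ of $W$. The mean squared distance is the sum of the other eigenvalues, which is at most $4D^2/M$. Thus

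$$
f_t(X^c)\le64D^4/M\le64n^8/M\le M^{-1/2}.
$$

In the $D\times d$ matrix with columns $\boldsymbol v_a$, select $d$ rows whose determinant has maximal absolute value. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$.

Suppose that $s,s'\in X$ agree on the $d$ selected statistics. Write $\boldsymbol\phi(s)-\boldsymbol\phi(s')=\boldsymbol w+\boldsymbol w'$, with $\boldsymbol w\in W$ and $|\boldsymbol w'|\le2\delta$. The selected coordinates of $\boldsymbol w$ are at most $2\delta$ in absolute value. Every coordinate of $\boldsymbol\phi(s)-\boldsymbol\phi(s')$ is therefore at most $2\delta(d+1)\le1$ in absolute value, and so vanishes. Since $B$ determines the model, $s=s'$. Hence $|X|\le2^d$, and we take for $A$ the spins that occur in the selected statistics. This proves Eq. (C2) when $d\le\alpha$.

Next, suppose that $X$ realises all $2^\nu$ patterns on a set $I\subseteq A$ of $\nu$ spins. For each pattern $y$, choose $s(y)\in X$ that realises it. For each statistic $\phi_a$ involving only spins of $I$, put

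$$
\boldsymbol u_a=2^{-\nu}\sum_y\phi_a(y)\,\big[\boldsymbol\phi(s(y))-\boldsymbol\varphi\big].
$$

Each $\boldsymbol u_a$ is within distance $\delta$ of $W$. By orthogonality of spin products, the restrictions of these vectors to the statistics inside $I$ form an identity matrix. A combination $\sum_ac_a\boldsymbol u_a$ with $\boldsymbol c\ne0$ thus has length at least $|\boldsymbol c|$, while its distance from $W$ is at most $\delta\sqrt D\,|\boldsymbol c|<|\boldsymbol c|$.

The projections of the $\boldsymbol u_a$ on $W$ are therefore linearly independent. If $I$ contains $e(I)$ edges, this gives $\nu+e(I)\le d$. Turán's theorem [10] provides an independent subset of $I$ of size at least $\nu^2/(\nu+2e(I))$. Consequently $\nu\le\sqrt{2\alpha d}$.

The Sauer–Shelah lemma [14] states that a subset of $\{\pm1\}^p$ that realises all patterns on no set of more than $\nu$ coordinates has at most $\sum_{i\le\nu}\binom pi$ elements. Applying it on $A$ gives, for $0<z\le1$,

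$$
|X|\le\sum_{i\le\sqrt{2\alpha d}}\binom{2d}i\le z^{-\sqrt{2\alpha d}}(1+z)^{2d}.
$$

For $d>\alpha$, choose $z=\sqrt{\alpha/d}$. Then $\log|X|\le\sqrt{\alpha d}\,[2+\log(d/\alpha)]\le C\alpha^{1/3}d^{2/3}$, which completes the proof of Eq. (C2).

Now let $b_t=1-\max_sf_t(s)$. Split $F_t$ into a most likely configuration, the other elements of $X$, and the remainder. Since $|F_t|\le2^n$,

$$
S_t\le\log3+b_t\log|X|+M^{-1/2}n\log2\le2+b_t\min\big\{d_t,\ C\alpha^{1/3}d_t^{2/3}\big\}.\tag{C3}
$$

**The time needed to halve $d_t$.** For an almost surely finite stopping time $w\ge t_*$, let $w^{(j)}$ be the first $t\ge w$ with $d_t<2^j$. We have $w^{(j)}=w$ when $2^j>N^2$.

From $w^{(j+1)}$ until $w^{(j)}$, Eq. (C1) gives a conditional mean entropy loss of at least $2^j/(8M)$ per iteration. As the entropy is non-negative, optional stopping and downward induction on $j$ show that all these times are almost surely finite, with

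$$
\mathbb E\big[w^{(j)}-w^{(j+1)}\big]\le8M\,2^{-j}\,\mathbb E\,S_{w^{(j+1)}}.\tag{C4}
$$

Let $j_\alpha=\lceil\log_2\alpha\rceil$. For $j\ge j_\alpha$, Eq. (C3) bounds the right-hand side by $CM(\alpha/2^j)^{1/3}$. Summing over $j$ gives

$$
\mathbb E\big[w^{(j_\alpha)}-w\big]\le CM.\tag{C5}
$$

**The upper bound.** Starting from $t_*$, we follow the process through four stages.

*Stage 1.* Let $t_1=t_*^{(j_\alpha)}$. Equations (B3) and (C5) give $\mathbb E\,t_1\le CM$. At this time $d_{t_1}<2\alpha$, so $S_{t_1}\le4\alpha$ by Eq. (C3). From now on, $X$ and $A$ denote the sets of Eq. (C2) at time $t_1$. In particular $|A|\le4\alpha$.

*Stage 2.* Let $t_2$ be the first time $t\ge t_1$ at which $A$ is frozen. Equation (A2) gives

$$
\mathbb E[t_2-t_1]\le M\log\alpha+CM.
$$

For $t\ge t_2$, the support contains at most one element of $X$, so $b_t\le f_t(X^c)$.

Let $U\in L$ agree with $-\log f_{t_1}$ on $F_{t_1}$. Then $U\ge0$ on $F_{t_1}$, and $U\ge\frac12\log M$ on $F_{t_1}\setminus X$. Thus $b_t\le2\langle U\rangle_t/\log M$ for $t\ge t_2$. Given the history up to $t_1$, the process $\langle U\rangle_t$ is a bounded martingale that starts at $S_{t_1}\le4\alpha$. Every almost surely finite stopping time $w\ge t_2$ therefore satisfies

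$$
\mathbb E\,b_w\le\eta\equiv\min\Big\{1,\frac{8\alpha}{\log M}\Big\}.\tag{C6}
$$

*Stage 3.* Let $t_3=t_2^{(0)}$. The value of $d_t$ may have increased during Stage 2, but by Eq. (C5) it falls below $2^{j_\alpha}$ again within a mean time $CM$. For $0\le j<j_\alpha$, Eqs. (C3), (C4) and (C6) give

$$
\mathbb E\big[t_2^{(j)}-t_2^{(j+1)}\big]\le8M\,2^{-j}\big(2+2^{j+1}\eta\big)=16M\big(2^{-j}+\eta\big).
$$

Hence $\mathbb E[t_3-t_2]\le CM(1+\eta\log\alpha)$.

*Stage 4.* Since $d_{t_3}=0$, the total variance of the spins in $B$ is at most ${\rm tr}\,J\le4D^2/M\le1$. By Eq. (A2), they freeze within a further mean time $5M$. The model has then collapsed.

Adding the four stages, we obtain for every initial condition

$$
\mathbb E\,t_{\max}\le M\log\alpha+CM(1+\eta\log\alpha).\tag{C7}
$$

Equation (6) follows from $\eta\le1$. If $M\ge(4\alpha)^{40\alpha}$, then $\eta\log\alpha\le1$, and the lower bound in Eq. (7) is at least $M\log\alpha-M$. This proves Eq. (5).

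## Appendix D: The case of hierarchical models

In a hierarchical log-linear model, each variable takes values in a finite alphabet of at least two letters. The space $L$ is spanned by all functions of prescribed subsets of the variables, and these subsets cover all variables. Let $G$ join two variables when some prescribed subset contains both. The theorem then holds with $N$ in Eq. (6) replaced by the sum of the alphabet sizes.

The proofs of the upper bounds apply to any exponential family with uniform reference measure on a subset of $\{\pm1\}^N$, provided that $L$ contains the constant, the spins and the products on the edges. Encode each variable by the $\pm1$ indicators of its letters. Join two indicators when they belong to the same variable or to adjacent variables. Their product then lies in $L$, and the new graph has the same $\alpha$ and $\kappa$ as $G$.

For the lower bound, choose a largest independent set $I$ of variables. Use large fields to fix all variables outside $I$, and to confine each variable in $I$ to two equally likely letters. Every interaction involves at most one variable of $I$, so the argument of Appendix A applies unchanged.
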